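# Testing One Treatment at a Time: A Fourth-Root Barrier for Conditional Randomization Tests under Tempered Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-running an adaptive assignment algorithm gives an exact test of the hypothesis that no treatment matters. To test one treatment against control, the standard method also conditions on who was assigned to the other arms. We find the worst-case cost of this conditioning under the Tempered Thompson Algorithm of Caria et al. (2024). We assume binary outcomes, three or more arms, a locally smooth prior, an initial phase of equal randomization, and a fixed tempering share strictly between zero and one. With $T$ participants and a feedback delay of $L=o(T)$ participants, the smallest effect that conditional randomization tests detect uniformly has order $(L+\sqrt T)^{-1/2}$. With prompt feedback this is $T^{-1/4}$, compared with $T^{-1/2}$ in a conventional trial. We also characterize the designs that can be re-run exactly for every pair of arms. One of them, which uses immediate feedback, restores the rate $T^{-1/2}$ and has the same limiting welfare as the Tempered Thompson Algorithm. (JEL: C12, C90)

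## 1. Introduction

Experiments with several treatments usually report a separate $p$-value for each one. In a conventional trial, these $p$-values are easy to make exact. The analyst leaves the participants in the other arms where they are, and reshuffles the rest between the treatment of interest and control. In an adaptive trial she must weight the reshuffled assignments by their probabilities under the algorithm. The test remains exact, but its power is no longer obvious.

Caria et al. (2024) provide a natural setting for this question. Their Tempered Thompson Algorithm gives each of $k$ treatments a probability of at least $\gamma/k$, so every arm receives a fixed share of the sample. They report randomization $p$-values treatment by treatment. As they explain, these are exact under the joint hypothesis that all treatments have identical outcomes. We ask how far this guarantee can be extended to a hypothesis about a single treatment.

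Our first contribution is a lower bound for all conditional randomization tests, with a matching test. We work with $k\ge3$, any fixed $\gamma\in(0,1)$, and the regularity conditions of Section 2. In the worst case, conditioning reduces the effective sample size from $T$ to $L+\sqrt T$, where $L$ is the feedback delay. Below the corresponding boundary, there are effects in a single stratum that a level-$\alpha$ test detects with probability at most $2\alpha+o(1)$, although they measure a diverging number of standard errors. The same bound holds against every single-stratum effect when all arms within each stratum are $O(T^{-1/2})$ apart. The loss is caused by conditioning: an unconditional test, also valid in finite samples, attains the rate $T^{-1/2}$.

Our second contribution concerns design. Among designs with positive assignment probabilities, re-running the algorithm within a pair of arms gives the correct distribution for every pair if and only if the probabilities have a particular affine form. We construct such a design with the same probability floor and limiting welfare as the Tempered Thompson Algorithm.

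**Why Conditioning Fails.** Suppose that we compare treatment 1 with control, and that treatment 2 is about as good as treatment 1. The algorithm assigns treatment 2 less often when treatment 1 looks better. The assignments to treatment 2 therefore record how well treatment 1 is doing. A conditional test holds this record fixed, so the reshuffled assignments that receive any appreciable weight nearly reproduce the observed difference, up to its sign.

A heuristic calculation explains the rate. The last $\tau$ participants reveal the assignment probability of treatment 2 with sampling error $\tau^{-1/2}$. Meanwhile that probability moves by about $(\tau/T)^{1/2}$. The two errors balance at $\tau=\sqrt T$, so only about $\sqrt T$ outcomes escape the record. The same balance is familiar from diffusions observed with noise (Gloter and Jacod 2001).

**Related Literature.** Simon and Simon (2011) test the joint hypothesis by re-running a response-adaptive algorithm. Zhang and Zhao (2023) develop the general theory of conditioning for hypotheses that determine only some potential outcomes. Freidling, Zhao, and Gao (2024) prescribe this conditioning for two arms of an adaptive trial. Nair and Janson (2023) give exact weighted and Markov chain tests of such hypotheses, and study their power by simulation. Our lower bound applies to their tests when the order of participants is held fixed. It does not cover variants that use stationarity to randomize further.

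The closest idea is due to Chen and Andrews (2023). They study inference conditional on the assignment probabilities in a batched Gaussian experiment, and observe that Thompson probabilities are highly informative about earlier differences in means. The tests studied here need not condition on any assignment probability. We show that the realized assignments to another arm are already enough, and determine how much information survives. We know of no earlier detection boundary for these tests.

Ham and Qiu (2022) give a necessary and sufficient condition for sequential resampling to be exact with a given conditioning variable. We solve that condition for all pairs of arms at once. The argument is the one behind Johnson's sufficientness postulate (Zabell 1982).

**Roadmap.** Section 2 defines the algorithm and the tests. Section 3 states and discusses the power bounds. Section 4 turns to other designs, and Section 5 concludes. The Appendix contains all proofs.

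## 2. Treatment Assignment and Inference

### 2.1. The Algorithm

Participants $t=1,\dots,T$ belong to strata $X_t\in\{1,\dots,n\}$ and receive treatments $D_t\in\{0,\dots,k-1\}$. Potential outcomes $Y_t^d$ are binary, and we observe $Y_t=Y_t^{D_t}$.

To evaluate power, we use the sampling model of Caria et al. (2024). Under $P_\theta$, participants are i.i.d., stratum $x$ has probability $p^x>0$, and treatment $d$ succeeds in stratum $x$ with probability $\theta^{dx}$.

Among the first $s$ participants, let $m_s^{dx}$ and $r_s^{dx}$ count the trials and successes in cell $(d,x)$, and let $\bar Y_s^{dx}=r_s^{dx}/m_s^{dx}$. Let $p_s^{dx}$ be the resulting posterior probability that $d$ is best in stratum $x$. Any convention may be used for ties or improper posteriors. We write $\pi_t^{dx}$ for the probability that participant $t$ receives $d$, given the past and $X_t=x$.

**ASSUMPTION 1 (Design).** *The numbers $k\ge3$, $n\ge1$, $\gamma\in(0,1)$, and $\beta\in(0,1)$ are fixed. For $t\le T_0=\lfloor\beta T\rfloor$, we have $\pi_t^{dx}=1/k$. For $t>T_0$,*
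$$
\pi_t^{dx}=\gamma/k+(1-\gamma)\,p^{dx}_{s(t)}. \tag{1}
$$
*The schedule $s(t)$ is non-random and nondecreasing. It satisfies $1\le t-s(t)\le L$ and $T-s(T)=L$, where $L=o(T)$.*

This covers both a constant delay of $L$ participants and equal waves of size $L$.

Fix baseline success rates $\mu^1,\dots,\mu^n\in(0,1)$, and let
$$
N(\rho)=\{\theta:|\theta^{dx}-\mu^x|\le\rho\text{ for all }d,x\}.
$$

**ASSUMPTION 2 (Prior).** *The prior $\Pi$ is fixed and may be improper, but $\int\prod_{d,x}\theta^{dx}(1-\theta^{dx})\,d\Pi<\infty$. For some $\rho>0$, it has a positive Lipschitz density on $N(3\rho)\subset(0,1)^{kn}$.*

Independent Beta priors satisfy this assumption. Lemma A.2 shows that the hierarchical prior of Caria et al. (2024) also does, provided the $\mu^x$ are not all equal.

### 2.2. Tests for a Single Treatment

The hypothesis of interest is
$$
H_0:\quad Y_t^1=Y_t^0\ \text{ for all }t.
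$$
Let $C_t=*$ if $D_t\in\{0,1\}$, and $C_t=D_t$ otherwise. Write $G=(X_t,C_t,Y_t)_{t\le T}$ for the data with the labels 0 and 1 masked.

Under $H_0$, we know the outcomes of every assignment $\mathbf d$ compatible with $G$. If a participant is moved into or out of another arm, her outcome is unknown, and the algorithm cannot use it. The distribution over compatible assignments is
$$
Q(\mathbf d\mid G)\ \propto\ \prod_{t=1}^T\pi_t^{d_tX_t}, \tag{2}
$$
where the probabilities are recomputed from $\mathbf d$ and the observed outcomes.

For $\alpha\in(0,1)$, a *level-$\alpha$ conditional test* is a rejection probability $\varphi(X,D,Y)\in[0,1]$ such that
$$
\sum_{\mathbf d}\varphi(X,\mathbf d,Y)\,Q(\mathbf d\mid G)\le\alpha\quad\text{for every }G.
$$
Such a test is valid for any fixed potential outcomes satisfying $H_0$. The definition allows any statistic and any valid Monte Carlo implementation. It also includes tests that condition on more than $G$, such as those that reshuffle only one subgroup.

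If $\theta^{0x}=\theta^{1x}$ for all $x$, then $Q$ is also the conditional distribution under $P_\theta$. For such $\theta$,
$$
E_\theta[\varphi f(G)]\le\alpha\,E_\theta[f(G)]\quad\text{for every }f\ge0. \tag{3}
$$

## 3. The Power of Conditional Tests

### 3.1. Large Sample Bounds

We begin with effects of the same order as their standard errors. Fix $h\in\mathbb R^{kn}$ and let $J=\{x:h^{0x}\ne h^{1x}\}$. For $A\subset J$, let $h_A$ exchange $h^{0x}$ and $h^{1x}$ in the strata $x\in A$. Put $\theta_A^{dx}=\mu^x+h_A^{dx}/\sqrt T$.

**THEOREM 1 (Local effects).** *Under Assumptions 1 and 2, every sequence of level-$\alpha$ conditional tests satisfies*
$$
\limsup_{T\to\infty}\ 2^{-|J|}\sum_{A\subset J}E_{\theta_A}[\varphi_T]\le\alpha .
$$

Averaged over the signs of the effects, power is thus no greater than the level, however large $h$ is. When treatments 0 and 1 differ in one stratum, limiting power against either sign is at most $2\alpha$.

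The next theorem determines how much larger an effect must be. Define
$$
\ell=L+\lceil\sqrt T\rceil,\qquad \delta(\theta)=\max_x|\theta^{1x}-\theta^{0x}|.
$$
Given $\Delta=\Delta_T>0$, a nonempty set of strata $J$, and $e\in\{0,1\}^J$, define $\theta_e$ by
$$
\theta_e^{dx}=\begin{cases}\mu^x-\Delta&\text{if }x\in J\text{ and }d\notin\{1-e_x,\,2\},\\ \mu^x&\text{otherwise.}\end{cases} \tag{4}
$$
In each stratum of $J$, two treatments tie for best and the others trail by $\Delta$. In particular, $\delta(\theta_e)=\Delta$.

**THEOREM 2 (Detection boundary).** *Under Assumptions 1 and 2, the following statements hold.*

1. *Lower bound: If $T\Delta^2\to\infty$ and $\ell\Delta^2\to0$, every sequence of level-$\alpha$ conditional tests satisfies*
$$
\limsup_{T\to\infty}\ 2^{-|J|}\sum_{e\in\{0,1\}^J}E_{\theta_e}[\varphi_T]\le\alpha .
$$
2. *Matching test: If $\ell\Delta^2\to\infty$, there are level-$\alpha$ conditional tests whose power tends to one uniformly over $\theta\in N(\rho)$ with $\delta(\theta)\ge\Delta$.*
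3. *Unconditional benchmark: If $T\Delta^2\to\infty$, there are tests whose power tends to one uniformly over $\delta(\theta)\ge\Delta$, and whose size is at most $\alpha$ for every $T$ and all fixed potential outcomes satisfying $H_0$.*

Parts 2 and 3 use the statistic
$$
S_\tau=\max_x\left|\sum_{t>T-\tau}\mathbf 1(X_t=x)\,Y_t\left(\frac{\mathbf 1(D_t=1)}{\pi_t^{1x}}-\frac{\mathbf 1(D_t=0)}{\pi_t^{0x}}\right)\right|. \tag{5}
$$
The matching test reshuffles only a short final stretch of the experiment. Part 3 is a standard martingale test, included for comparison; Howard et al. (2021) give refined versions.

### 3.2. Discussion of Theorems 1 and 2

First, no fixed amount of tempering short of full randomization changes the rate. The theorems hold for every $\gamma\in(0,1)$. At $\gamma=1$, conditional tests attain $T^{-1/2}$, by Theorem 3 below.

Second, faster feedback makes the boundary worse. Caria et al. (2024, Appendix B.4) recommend small waves, because they let the algorithm adapt sooner. For conditional tests, waves of size $L\ge\sqrt T$ give the boundary $L^{-1/2}$, which deteriorates to $T^{-1/4}$ as the waves shrink.

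Third, the averaging over signs matters. Suppose the prior is symmetric in treatments and independent across strata. Exchanging the labels 0 and 1 within a stratum then leaves $Q$ unchanged, so a sign test across strata is a conditional test. Our bounds allow such a test to be powerful when many strata share an effect. They show that, at the stated alternatives, one sign per stratum is all that remains.

Finally, the results are asymptotic, and they concern the outcome that drives the algorithm. The lower bounds use a third arm that competes with the better arm of the pair. They do not bear on the validity of the published $p$-values for the joint hypothesis.

## 4. Designs That Can Be Re-Run for Every Pair

Now consider any design whose assignment probabilities $\pi_t^d$ are positive, non-random functions of the observed history and the current stratum. For a pair of treatments, the *restricted re-run* goes through participants in order and keeps all outcomes fixed. Those assigned outside the pair keep their assignment. Each remaining participant is reassigned within the pair, with probabilities proportional to $\pi_t$ at the simulated history.

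Call a design *affine* if
$$
\pi_t^d=a_t^d+\sum_{s<t}b_{st}\,\mathbf 1(D_s=d), \tag{6}
$$
where the coefficients depend only on $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$.

**THEOREM 3 (Exact re-runs).** *Let $k\ge3$.*

1. *Characterization: The restricted re-run has the conditional distribution (2), for every pair and every value of the masked data, if and only if the design is affine.*
2. *Power: For affine designs with all probabilities at least $\gamma/k$, where $\gamma>0$ is fixed, the conditional test based on $S_T$ has power tending to one uniformly over $\delta(\theta)\ge\Delta$ whenever $T\Delta^2\to\infty$.*

An affine design can still learn, by copying the treatment of an earlier participant without looking at its label. Suppose feedback is immediate. In each stratum, randomize the first $F=\lceil k\log T\rceil$ participants equally, and call them *founders*. Match each later participant to a founder in her stratum. She receives that founder's treatment with probability $1-\gamma$, and a uniformly drawn treatment otherwise.

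To choose the matches, run the deterministic bandit algorithm MOSS (Audibert and Bubeck 2009) in each stratum, with horizon $T$. Its arms are the founders, and its rewards are the outcomes of the participants matched to them. Running a bandit algorithm on a random sample of arms is a known device (see de Heide et al. 2021). Here it keeps the labels out of the algorithm's decisions.

**PROPOSITION 1.** *The founder design is affine, and all its probabilities are at least $\gamma/k$. For every $\theta$, its expected average regret relative to the best treatment in each stratum is at most*
$$
\frac\gamma k\sum_{d,x}p^x\left(\max_{d'}\theta^{d'x}-\theta^{dx}\right)+C\sqrt{\frac{\log T}{T}},
$$
*where $C$ depends only on $k$ and $n$. If $\theta$ is fixed and the best treatment in each stratum is unique, its share converges in probability to $1-\gamma+\gamma/k$, and every other share converges to $\gamma/k$.*

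These are the limiting regret and shares in Theorem 1 of Caria et al. (2024).

## 5. Conclusion

A floor on assignment probabilities ensures that every treatment is observed often. It does not ensure that a conditional test can use those observations, because the assignments to one arm can reveal the results of another. Under our assumptions, the worst-case effective sample size of such tests is $L+\sqrt T$.

An experimenter who wants finite-sample guarantees for each treatment can use an unconditional martingale test or adopt an affine design. She can also reserve a large final wave for testing, as in the data splitting of Cox (1975). The last two choices must be made before the experiment ends.

## Appendix: Proofs

### A.1. Preliminaries

Positive constants $c$ and $C$ may change from line to line, and never depend on $T$ or $\Delta$. Asymptotic inequalities are asserted for all sufficiently large $T$. We write $\sigma_x^2=\mu^x(1-\mu^x)$ and
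$$
U_s^{dx}=r_s^{dx}-\mu^x m_s^{dx}.
$$
To avoid confusion with squares, treatment 2 is denoted by $w$. We drop the stratum index when working within one stratum.

We repeatedly use the maximal Azuma–Hoeffding inequality: a martingale started at zero, with $j$ increments bounded by $B$, reaches absolute value $u$ with probability at most $2\exp(-u^2/(2jB^2))$.

Let $I=\{T_0+1-L,\dots,T\}$ and $c_0=\beta\gamma\min_xp^x/(4k)$. Call the data at time $s$ *regular* if every $m_s^{dx}\ge c_0T$ and $\bar Y_s\in N(2\rho)$. Apply Azuma's inequality to the compensated cell counts and to $r_s^{dx}-\theta^{dx}m_s^{dx}$. This gives, uniformly in $\theta\in N(\rho)$,
$$
P_\theta(\text{the data are regular at every }s\in I)\ge1-Ce^{-cT}. \tag{A.1}
$$

**LEMMA A.1.** *For regular data, the posterior is within $C/\sqrt T$ in total variation of the product over cells of the distributions $\mathcal N(\bar Y,\bar Y(1-\bar Y)/m)$.*

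*Proof.* This is the usual Laplace approximation. The likelihood divided by its maximum is $\exp\{-\sum m\,\mathrm{KL}(\bar Y\|\theta)\}$, where the sum is over cells.

Choose a constant $m_0$ such that $m_0\bar Y\ge1$ and $m_0(1-\bar Y)\ge1$ for all regular data. Then $e^{-m_0\mathrm{KL}(\bar Y\|\theta)}\le2^{m_0}\theta(1-\theta)$ in each cell. Outside $N(3\rho)$, some cell has $\mathrm{KL}(\bar Y\|\theta)\ge2\rho^2$, by Pinsker's inequality. By Assumption 2, the integral of the normalized likelihood over that region is at most $Ce^{-cT}$.

Inside $N(3\rho)$, put $v=\sqrt T(\theta-\bar Y)$. Taylor's theorem gives
$$
\sum m\,\mathrm{KL}(\bar Y\|\theta)=q(v)+O(|v|^3/\sqrt T),\qquad q(v)=\sum\frac{(m/T)\,v^2}{2\bar Y(1-\bar Y)}.
$$
Both the left side and $q(v)$ are at least $c|v|^2$. If $g$ is the prior density, the unnormalized posterior density therefore differs from $g(\bar Y)e^{-q(v)}$ by at most $C(|v|+|v|^3)e^{-c|v|^2}/\sqrt T$. Integrating and normalizing proves the claim. ∎

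**LEMMA A.2.** *If the $\mu^x$ are not all equal, the hierarchical prior of Caria et al. (2024) satisfies Assumption 2.*

*Proof.* That prior is independent across treatments. For each treatment, the $\theta^x$ are i.i.d. $\mathrm{Beta}(\zeta\nu,\zeta(1-\nu))$. Its hyperprior density $\zeta^{-5/2}$ in the two Beta parameters becomes the measure $\zeta^{-3/2}d\zeta\,d\nu$ on $(0,\infty)\times(0,1)$.

The conditional mean of $\theta^x(1-\theta^x)$ is $\nu(1-\nu)\zeta/(1+\zeta)$. This is integrable, which gives the first condition.

Now restrict $(\theta^x)_x$ to a small cube around $\mu$ containing no constant vector. For $\zeta\le1$, each Beta density is at most $C\zeta$. For $\zeta\ge1$, Stirling's bounds show that it is at most $C\sqrt\zeta\,e^{-\zeta\mathrm{KL}(\nu\|\theta^x)}$. On the cube,
$$
\sum_x\mathrm{KL}(\nu\|\theta^x)\ge2\sum_x(\nu-\theta^x)^2\ge c .
$$
The logarithmic derivatives of the Beta densities in $\theta$ are $O(1+\zeta)$. The product of the densities and its gradient thus have integrable bounds. The mixture density is therefore positive and continuously differentiable on the cube. ∎

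### A.2. Proof of Theorem 1

Let $P_*$ be the law with $\theta^{dx}=\mu^x$ in every cell.

**Step 1: A limit process.** We use the scaling of Kuang and Wager (2021). For $u\in[0,1]$, define by linear interpolation
$$
M^{dx}(u)=m^{dx}_{uT}/T,\qquad B^{dx}(u)=U^{dx}_{uT}/(\sigma_x\sqrt T).
$$
The processes $M$ are Lipschitz, and $E_*|B(u)-B(u')|^4\le C|u-u'|^2$. They are therefore tight. Take a subsequence that attains the limit superior in the theorem and along which they converge weakly. Write $(M,B)$ for the limit.

The processes $U^{dx}$, $(U^{dx})^2-\sigma_x^2m^{dx}$, and the products of $U$ for distinct cells are martingales. Uniform integrability carries these properties to the limit. Hence the $B^{dx}$ are orthogonal continuous martingales with $\langle B^{dx}\rangle=M^{dx}$.

Fix a stratum and $u\in[\beta,1]$, where all $M^d(u)$ are positive. Put $z^d=B^d/M^d$. Take independent variables $V^d\sim\mathcal N(z^d,1/M^d)$ for $d\ne w$, and $\xi\sim\mathcal N(0,1/M^w)$. Let $\Gamma_u$ be the distribution function of $\max_{d\ne w}V^d-\xi$, and define
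$$
H_i(u)=\Gamma_u^{(i)}(z^w(u)),\qquad i=0,1,2,\dots
$$
Thus $H_0$ is the Gaussian posterior probability that $w$ is best. The count $m^w_s$ differs from $p^x\sum_{t\le s}\pi_t^w$ by a martingale of order $\sqrt T$. Lemma A.1 and $L=o(T)$ therefore give
$$
\frac{dM^w}{du}=p^x\left[\frac\gamma k+(1-\gamma)H_0(u)\right]\quad\text{on }[\beta,1]. \tag{A.2}
$$

**Step 2: The other arms reveal every $H_i$.** Let $\mathcal O$ be the completed $\sigma$-field generated by the paths $O=(M^{dx},B^{dx})_{d\ge2,\,x}$. Since $\gamma<1$, equation (A.2) makes $H_0$ measurable with respect to $\mathcal O$.

Each $H_i$ is a smooth function of $(M,B)$, with $\partial H_i/\partial B^w=H_{i+1}/M^w$. Itô's formula and orthogonality give
$$
d\langle H_i,B^w\rangle=\frac{H_{i+1}}{M^w}\,dM^w .
$$
Covariation is a limit in probability of sums of products of increments. So the left side is $\mathcal O$-measurable whenever $H_i$ is. The derivative in (A.2) is continuous and positive, and $H_{i+1}$ is continuous. It follows that $H_{i+1}$ is $\mathcal O$-measurable on $[\beta,1]$. By induction, every $H_i(1)$ is $\mathcal O$-measurable.

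**Step 3: They reveal the unordered pair.** This step uses the identification of normal distributions from their maximum, as in Anderson and Ghurye (1977).

The function $\Gamma_1$ is a Gaussian convolution, so it is entire. It is therefore determined by $z^w(1)$ and the $H_i(1)$. Dividing characteristic functions removes $\xi$. Dividing distribution functions then removes the arms $d\ge3$. What remains is
$$
P(v)=\Phi\big(\sqrt{M^0}(v-z^0)\big)\,\Phi\big(\sqrt{M^1}(v-z^1)\big).
$$
As $v\to\infty$,
$$
\log(1-P(v))=-Mv^2/2+Mzv+O(\log v),
$$
where $(M,z)$ belongs to the factor with smaller $M$, or with larger $z$ in case of a tie. This identifies one factor, and division identifies the other.

By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel inverse on its image. Hence the unordered pair $\{(M^0,B^0)(1),(M^1,B^1)(1)\}$ is $\mathcal O$-measurable in every stratum.

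**Step 4: The power bound.** Let $Z_T=2^{-|J|}\sum_A dP_{\theta_A}/dP_*$, computed on the observed data. Assignment probabilities cancel from each ratio. A Taylor expansion shows that $Z_T$ converges, jointly with the paths, to
$$
Z=2^{-|J|}\sum_{A\subset J}\exp\sum_{d,x}\left(\frac{h_A^{dx}}{\sigma_x}B^{dx}(1)-\frac{(h_A^{dx})^2}{2\sigma_x^2}M^{dx}(1)\right).
$$
This is symmetric in arms 0 and 1 within each stratum, so it is $\mathcal O$-measurable.

Each participant's factor in a likelihood ratio has conditional second moment at most $1+C/T$. Thus $E_*Z_T^2$ is bounded, and $EZ=1$. Given $\varepsilon>0$, choose a bounded continuous $f\ge0$ with $E|Z-f(O)|<\varepsilon$.

The finite-sample paths $O_T$ are functions of $G$, and uniform integrability gives $E_*|Z_T-f(O_T)|\le\varepsilon+o(1)$. By (3),
$$
E_*[\varphi_TZ_T]\le\alpha E_*f(O_T)+\varepsilon+o(1)\le\alpha(1+\varepsilon)+\varepsilon+o(1).
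$$
The left side is the average power. Let $\varepsilon\downarrow0$. ∎

### A.3. Proof of Theorem 2, Part 1

Let $P_*$ now give treatments $0,1,w$ the success rate $\mu^x$ in every stratum, and agree with (4) for $d\ge3$. Write $P_e=P_{\theta_e}$. Then
$$
\Lambda_e:=\log\frac{dP_e}{dP_*}=-\sum_{x\in J}\left(\lambda_xU_T^{e_xx}+\kappa_xm_T^{e_xx}\right),
$$
where
$$
\lambda_x=\operatorname{logit}\mu^x-\operatorname{logit}(\mu^x-\Delta)=O(\Delta),\qquad \kappa_x=\mathrm{KL}(\mu^x\|\mu^x-\Delta)=O(\Delta^2).
$$
We construct a function of $G$ that approximates $\Lambda_e$ to within $o(1)$. Because $\Lambda_e$ diverges, we need exponential bounds on the events where the approximation fails.

**Step 1: Three events.** A *window* is a set $W$ of $\ell$ consecutive participants after $T_0$. For $x\in J$, define the function of $G$
$$
\psi_W=\frac1{1-\gamma}\left(\frac1{p^x\ell}\sum_{t\in W}\mathbf 1(X_t=x,D_t=w)-\frac\gamma k\right).
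$$
By (1),
$$
\psi_W=\frac1\ell\sum_{t\in W}p^w_{s(t)}+\frac{\xi_W}{\ell}, \tag{A.3}
$$
where $\xi_W$ is a sum of $\ell$ bounded martingale differences under each law considered.

Fix $\varepsilon>0$; constants may now depend on it. By Azuma's inequality, we can choose $K$ such that the event
$$
\mathcal D_e=\{|r_s^{dx}-\theta_e^{dx}m_s^{dx}|\le K\sqrt T\text{ for all }s,d,x\}
$$
has $P_e$-probability at least $1-\varepsilon$.

Consider regular data on $\mathcal D_e$, and a stratum in $J$. The sample means of $w$ and $1-e_x$ differ by $O(T^{-1/2})$, and all other arms trail by at least $c\Delta$. By Lemma A.1, there is $\eta>0$ such that $p_s^w\in[3\eta,1-3\eta]$.

Let $\mathcal E$ be the event that:

- the data are regular at every $s\in I$;
- $|\xi_W|\le\eta\ell$ for every window and every $x\in J$;
- $|U_s^{dx}-U_{s'}^{dx}|\le\sqrt T$ whenever $|s-s'|\le2\ell$, $d\in\{0,1\}$, and $x\in J$.

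Under $P_*$ and each $P_e$,
$$
P(\mathcal E^c)\le Ce^{-cT/\ell}. \tag{A.4}
$$
The first condition is covered by (A.1). The second fails with probability at most $CTe^{-c\ell}$, which suffices because $\ell\ge\sqrt T\ge T/\ell$. For the third, apply Azuma's inequality on $O(T/\ell)$ overlapping blocks of length $4\ell$. The drift on each block is at most $4\ell\Delta=o(\sqrt T)$.

Let $\mathcal K$ be the event that, for all $x\in J$, $s\in I$, and windows $W$:

- $m_s^w\ge c_0T$ and $|U_s^w|\le K\sqrt T$;
- $-2\Delta T\le U_s^0+U_s^1\le-c_0\Delta T/2$, and $U_s^d\le-c_0\Delta T/2$ for $d\ge3$;
- $\psi_W\in[2\eta,1-2\eta]$.

The event $\mathcal K$ depends only on $G$. Since $\Delta T/\sqrt T\to\infty$, it contains $\mathcal D_e\cap\mathcal E$ for every $e$.

**Step 2: One arm of the pair trails throughout.** Work on $\mathcal E\cap\mathcal K$, fix $x\in J$, and put $V_s=\max(U_s^0,U_s^1)$.

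By (A.3), the average of $p^w_{s(t)}$ over any window lies in $[\eta,1-\eta]$. Each window thus contains a participant with $p^w_{s(t)}\ge\eta$, and one with $p^w_{s(t)}\le1-\eta$. Lemma A.1 and the bound on $U^w_s$ give two implications.

- If $p_s^w\ge\eta$, no sample mean exceeds $\bar Y_s^w$ by more than $C/\sqrt T$. Hence $V_s\le C\sqrt T$.
- If $p_s^w\le1-\eta$, some $d\ne w$ has $\bar Y_s^d\ge\bar Y_s^w-C/\sqrt T$. The event $\mathcal K$ rules out $d\ge3$. Hence $V_s\ge-C\sqrt T$.

For any $s\in I$, take a window containing $\max(s,T_0+1)$. All its values $s(t)$ are within $2\ell$ of $s$. The third condition of $\mathcal E$ therefore gives $|V_s|\le C\sqrt T$.

The bound on $U_s^0+U_s^1$ now shows that the smaller of the two is at most $-c_0\Delta T/4$. Each changes by at most one per participant, so their roles cannot switch. There is thus a unique $e_x\in\{0,1\}$ such that
$$
|U_s^{1-e_x}|\le C\sqrt T,\qquad U_s^{e_x}\le-c_0\Delta T/4\qquad\text{for all }s\in I. \tag{A.5}
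$$
This partitions $\mathcal E\cap\mathcal K$ into events $\mathcal A_e$, for $e\in\{0,1\}^J$. Moreover, $\mathcal D_e\cap\mathcal E\subset\mathcal A_e$, so
$$
P_e(\mathcal A_e)\ge1-\varepsilon-o(1). \tag{A.6}
$$

**Step 3: Recovering the likelihood ratio.** Let $W$ be the last window. On $\mathcal K$, define for each $x\in J$
$$
\hat m=\frac1k\sum_{t\le T_0}\mathbf 1(X_t=x)+\frac\gamma k\sum_{t>T_0}\mathbf 1(X_t=x),\qquad \hat m'=\max\{m_T^0+m_T^1-\hat m,\ c_0T\},
$$
$$
\hat z=\Phi^{-1}(\psi_W),\qquad \hat U=\hat m'\left(\frac{U_T^w}{m_T^w}-\hat z\,\sigma_x\sqrt{\frac1{m_T^w}+\frac1{\hat m'}}\right).
$$
Then set
$$
\hat\Lambda=-\sum_{x\in J}\left[\lambda_x\big(U_T^0+U_T^1-\hat U\big)+\kappa_x\hat m\right].
$$
This is a function of $G$ and does not depend on $e$. On $\mathcal K$ we have $|\hat U|\le C\sqrt T$, so
$$
\hat\Lambda\le CT\Delta^2. \tag{A.7}
$$

Now work on $\mathcal A_e$. In a stratum $x\in J$, write $d=e_x$ for the trailing arm of the pair and $d'=1-e_x$ for the other. Put $\omega=T^{-1/2}+e^{-cT\Delta^2}$.

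By (A.5) and $\mathcal K$, every arm except $w$ and $d'$ trails $w$ by at least $c\Delta$. The sample means of $w$ and $d'$ are within $C/\sqrt T$ of $\mu^x$. Lemma A.1 therefore gives, for all $s\in I$,
$$
p_s^d\le C\omega,\qquad p_s^w=\Phi(z_s)+O(\omega),\qquad z_s=\frac{U_s^w/m_s^w-U_s^{d'}/m_s^{d'}}{\sigma_x\sqrt{1/m_s^w+1/m_s^{d'}}}. \tag{A.8}
$$

Let $\xi'=\sum_t\mathbf 1(X_t=x)\big(\mathbf 1(D_t=d)-\pi_t^{dx}\big)$. The first bound in (A.8) implies
$$
|\hat m'-m_T^{d'}|\le|\hat m-m_T^d|\le|\xi'|+CT\omega. \tag{A.9}
$$

Next, $z_s$ is a bounded Lipschitz function of $(U_s^w/\sqrt T,\ U_s^{d'}/\sqrt T,\ m_s^w/T,\ m_s^{d'}/T)$ on the relevant compact set. Put
$$
\Omega=\max_{T-2\ell\le s\le T}\left(|U_s^w-U_T^w|+|U_s^{d'}-U_T^{d'}|\right).
$$
For $t\in W$, we have $|z_{s(t)}-z_T|\le C(\Omega/\sqrt T+\ell/T)$. Both $\psi_W$ and $\Phi(z_T)$ lie in a fixed compact subinterval of $(0,1)$, on which $\Phi^{-1}$ is Lipschitz. Equations (A.3) and (A.8) thus give
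$$
|\hat z-z_T|\le C\left(\frac{|\xi_W|}\ell+\frac\Omega{\sqrt T}+\frac\ell T+\omega\right). \tag{A.10}
$$

The formula for $\hat U$ returns $U_T^{d'}$ when $(\hat z,\hat m')$ is replaced by $(z_T,m_T^{d'})$. Hence
$$
|\hat U-U_T^{d'}|\le C\left(\sqrt T\,|\hat z-z_T|+|\hat m'-m_T^{d'}|/\sqrt T\right).
$$
Combining this with (A.9), (A.10), and $\Delta\ge T^{-1/2}$, we obtain $|\hat\Lambda-\Lambda_e|\le R_e$ on $\mathcal A_e$, where
$$
R_e=C\sum_{x\in J}\left(\frac{\Delta\sqrt T}{\ell}|\xi_W|+\Delta\Omega+\Delta^2|\xi'|\right)+C\left(\frac{\Delta\ell}{\sqrt T}+T\Delta^2\omega\right).
$$

The non-random term tends to zero, because $\ell\Delta^2\to0$, $\sqrt T\le\ell\le T$, and $T\Delta^2\to\infty$.

Under $P_e$, the processes $U^w$ and $U^{d'}$ are martingales. By Azuma's inequality, the three random terms have sub-Gaussian tails with variance parameters of order $T\Delta^2/\ell$, $\ell\Delta^2$, and $T\Delta^4$. Each of these is at most $\ell\Delta^2$, which tends to zero. Consequently,
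$$
R_e\to0\text{ in }P_e\text{-probability},\qquad E_e[e^{R_e}]\to1. \tag{A.11}
$$

**Step 4: The power bound.** By (A.4), (A.7), and (A.11),
$$
E_*\big[e^{\hat\Lambda}\mathbf 1_{\mathcal K}\big]\le\sum_eE_e\big[e^{\hat\Lambda-\Lambda_e}\mathbf 1_{\mathcal A_e}\big]+Ce^{CT\Delta^2-cT/\ell}\le2^{|J|}+o(1).
$$
The last step uses $T\Delta^2=o(T/\ell)$ and $T/\ell\to\infty$. Applying (3) with $f=e^{\hat\Lambda}\mathbf 1_{\mathcal K}$ gives
$$
\sum_eE_e\big[\varphi_Te^{-R_e}\mathbf 1_{\mathcal A_e}\big]\le\sum_eE_*\big[\varphi_Te^{\hat\Lambda}\mathbf 1_{\mathcal A_e}\big]\le E_*\big[\varphi_Te^{\hat\Lambda}\mathbf 1_{\mathcal K}\big]\le2^{|J|}\alpha+o(1).
$$
By (A.6) and (A.11), the left side is at least $\sum_eE_e[\varphi_T]-2^{|J|}\varepsilon-o(1)$. Let $\varepsilon\downarrow0$. ∎

### A.4. Proof of Theorem 2, Parts 2 and 3

The summands in (5) are bounded by $k/\gamma$. Under $P_\theta$, those for stratum $x$ have conditional mean $p^x(\theta^{1x}-\theta^{0x})$. Write $\delta=\delta(\theta)$, and let
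$$
\mathcal B_\tau=\{S_\tau\ge\tau\delta\min_xp^x/2\}.
$$
Conditional on any history of the first $T-\tau$ participants, Azuma's inequality gives
$$
P_\theta(\mathcal B_\tau^c)\le2e^{-c\tau\delta^2}. \tag{A.12}
$$

**Part 3.** For fixed strata and potential outcomes satisfying $H_0$, each sum in (5) is a martingale. The test that rejects when
$$
S_T\ge u_\alpha:=(k/\gamma)\sqrt{2T\log(2n/\alpha)}
$$
therefore has size at most $\alpha$. Its power tends to one by (A.12).

**Part 2.** Choose
$$
\tau=\max\left\{L,\ \left\lceil\sqrt{T/(\ell\Delta^2)}\,\right\rceil\right\}.
$$
Then $\tau\Delta^2\ge\sqrt{\ell\Delta^2}/4\to\infty$, and for each $T$ either $\tau=L$ or $\tau$ equals the second term, which is $o(\sqrt T)$.

Compute the upper-tail $p$-value of $S_\tau$ under $Q$, conditioning also on the first $T-\tau$ assignments. Reject when it is at most $\alpha$. This is a level-$\alpha$ conditional test.

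With probability tending to one, uniformly in $\theta\in N(\rho)$, the data at time $T-\tau$ are regular and every sample mean is within $T^{-1/4}$ of its true value. Fix such a history. All probabilities below are conditional on it.

The *frozen design* $\bar\pi$ replaces $s(t)$ by $\min\{s(t),T-\tau\}$. The *pooled outcome law* gives both treatments 0 and 1 the success probability
$$
\frac{\bar\pi_t^{0x}\theta^{0x}+\bar\pi_t^{1x}\theta^{1x}}{\bar\pi_t^{0x}+\bar\pi_t^{1x}}
$$
for participant $t$ in stratum $x$, and leaves the other treatments unchanged. Consider four laws for the last $\tau$ participants:

| | True outcome law | Pooled outcome law |
|---|---|---|
| Actual design | $P$ | $P'$ |
| Frozen design | $\bar P$ | $\bar P'$ |

The masked data have the same distribution under $\bar P$ and $\bar P'$. We claim that, uniformly,
$$
\mathrm{KL}(\bar P\|P)=o(1),\qquad \mathrm{KL}(\bar P'\|P')=o(1)\,(1+\tau\delta^2). \tag{A.13}
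$$

If $\tau=L$, the two designs coincide and both divergences vanish. Otherwise, $\tau=o(\sqrt T)$. The data then stay regular. Lemma A.1, with the usual bound on the distance between normal distributions, gives for $s>T-\tau$
$$
|p_s-p_{T-\tau}|\le C\left(\sqrt T\,|\bar Y_s-\bar Y_{T-\tau}|+T^{-1/2}\right).
$$
In each cell, $m_s(\bar Y_s-\bar Y_{T-\tau})$ is the sum of $Y_t-\bar Y_{T-\tau}$ over the new observations. These terms have conditional means of absolute value at most $T^{-1/4}$ under $\bar P$, and at most $T^{-1/4}+\delta$ under $\bar P'$. Since $\tau\le\sqrt T$, it follows that
$$
\bar E|\pi_t-\bar\pi_t|^2\le C\tau/T,\qquad \bar E'|\pi_t-\bar\pi_t|^2\le C(\tau+\tau^2\delta^2)/T.
$$
The floor gives $\mathrm{KL}(\bar\pi_t\|\pi_t)\le(k/\gamma)|\pi_t-\bar\pi_t|^2$. Summing over the $\tau$ participants proves (A.13).

Let $\mathcal F=\{Q(\mathcal B_\tau\mid G)>\alpha\}$, an event that depends only on the masked data. The test rejects on $\mathcal B_\tau\setminus\mathcal F$.

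Under $P'$, the assignments have conditional distribution $Q$, and the sums in (5) are martingales. The Markov and Azuma inequalities give
$$
P'(\mathcal F)\le P'(\mathcal B_\tau)/\alpha\le Ce^{-c\tau\delta^2}.
$$
The data processing inequality and (A.13) now imply
$$
\bar P(\mathcal F)=\bar P'(\mathcal F)\le\frac{\mathrm{KL}(\bar P'\|P')+\log2}{\log(1/P'(\mathcal F))}\to0.
$$
By Pinsker's inequality and (A.13), $P(\mathcal F)\to0$ as well. Together with (A.12), this proves the claim. ∎

### A.5. Proof of Theorem 3

**Part 1.** Fix the strata, the outcomes, and a pair $\{d,d'\}$. Write $\pi_t^*=\pi_t^d+\pi_t^{d'}$, and let $c_t$ be the masked assignment. The weight in (2) factors as $R(\mathbf d)V_T(\mathbf d)$, where $R>0$ is the probability under the restricted re-run and
$$
V_t(\mathbf d)=\prod_{s\le t}\pi_s^{c_s}.
$$
So $Q=R$ exactly when $V_T$ depends only on the masked assignments.

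Suppose $V_t$ has this property, and take two histories with the same $c_1,\dots,c_{t-1}$. They give the same value of $V_{t-1}\pi_t^c$ for each $c$. Summing over $c$ shows that they give the same $V_{t-1}$, and dividing shows that they give the same $\pi_t^c$.

By downward induction, $Q=R$ requires that switching past assignments within the pair never changes the probability of an arm outside it. This condition is clearly also sufficient. It is the condition of Ham and Qiu (2022).

The condition holds for all pairs if and only if, for each $t$ and $d$, we can write $\pi_t^d=f_d(I_d)$, where $I_d=\{s<t:D_s=d\}$. Affine designs have this property.

Conversely, suppose the property holds. Take $d\ne d'$, a time $s<t$, and disjoint sets $A,A'$ of past times that exclude $s$. Assign $A$ to $d$, assign $A'$ to $d'$, and assign all other past times except $s$ to a third arm. The probabilities sum to one whether $s$ goes to $d$ or to $d'$. Hence
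$$
f_d(A\cup\{s\})-f_d(A)=f_{d'}(A'\cup\{s\})-f_{d'}(A').
$$
Taking $A'=\emptyset$ shows that the left side does not depend on $A$. The identity then shows that it does not depend on $d$. Call it $b_{st}$, and set $a_t^d=f_d(\emptyset)$. This gives (6).

**Part 2.** By Part 1, $Q$ is the law of the restricted re-run. Given $G$ and the earlier simulated assignments, each summand in (5) has mean zero and is bounded by $k/\gamma$. Thus $Q(S_T\ge u_\alpha\mid G)\le\alpha$, and the conditional test rejects whenever $S_T\ge u_\alpha$. Inequality (A.12) uses only the probability floor, so it completes the proof. ∎

### A.6. Proof of Proposition 1

By induction, the founder $f(t)$ matched to participant $t$ is a function of strata and past outcomes alone. Her assignment probabilities are
$$
\pi_t^d=\gamma/k+(1-\gamma)\,\mathbf 1(D_{f(t)}=d).
$$
These are affine and respect the floor, as do the founders' probabilities $1/k$.

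Audibert and Bubeck (2009) prove that MOSS, run for $T\ge F$ rounds on $F$ arms with i.i.d. rewards in $[0,1]$, has expected regret at most $C\sqrt{FT}$ for a universal constant $C$. Expected regret is nondecreasing in time, so the bound also holds for a stratum with fewer participants.

Condition on the arrivals and on the founders' treatments. In stratum $x$, the rewards of founder $f$ are i.i.d. with mean
$$
\frac\gamma k\sum_d\theta^{dx}+(1-\gamma)\,\theta^{D_fx}.
$$
The probability that none of $F$ founders has a best treatment is at most $(1-1/k)^F\le1/T$. Otherwise, the regret of MOSS equals the matched participants' regret in excess of that caused by the floor. Each founder adds at most one to regret. The total expected excess is therefore at most $n(F+1+C\sqrt{FT})$, which gives the stated bound.

Now let $\theta$ be fixed, with unique best treatments. Each match to a founder with an inferior treatment adds at least a fixed positive amount to this excess. The expected number of such matches is thus $o(T)$. The limits of the shares follow from Azuma's inequality. ∎
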